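# A STABILITY THRESHOLD FOR THE DISCRETE-CONTINUOUS ENDOGENOUS GRID METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the errors of the endogenous grid method (EGM) remain small under iteration in models with discrete choices. We consider smooth rewards on compact boxes, affine transitions and a globally invertible Euler equation. Let $\beta$ be the discount factor and $r$ the growth factor of the expected number of discrete choice sequences. With one continuous state and $\beta r<1$, EGM with a segment-by-segment upper envelope has error of the order of the mesh, uniformly in the horizon and for any number of kinks. For every discrete choice structure with $\beta r>1$, there is an open set of rewards, including strictly concave ones, for which an initial error of the order of the mesh grows into a loss of fixed size. With two or more continuous states, there are unstable models for every $\beta$ even when all discrete choices are irreversible. In an explicit one-dimensional model with log utility, EGM started at the exact solution converges on every sufficiently fine uniform grid to a policy with about twice the optimal consumption, although its Euler errors vanish with the mesh. A simple safeguard restores convergence of values in every dimension.

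**Key Words:** endogenous grid method, discrete and continuous choices, Euler equation, upper envelope, numerical stability

**JEL Classification:** C61, C63, D15

## 1. Introduction

The endogenous grid method (Carroll, 2006) replaces maximization in the Bellman equation by inversion of the Euler equation. With discrete choices, a state may have several Euler roots, and an upper envelope step selects the one with the highest value (Fella, 2014; Iskhakov et al., 2017; Druedahl and Jørgensen, 2017). Dobrescu and Shanker (2024) give this procedure a general foundation. They establish the Euler equation, give conditions for inverting it, and bound the error of their rooftop-cut envelope over one period, taking the next period's solution as known.

In applications the next period's solution is itself computed, and the step is repeated tens or hundreds of times. One might expect this to be harmless, since an exact EGM step is a Bellman step and the Bellman operator is a contraction. But the algorithm carries two functions backward: a value, used to compare alternatives, and a shadow value, used in the Euler equation. It performs a Bellman step only while the second is the derivative of the first. Interpolation breaks this relation slightly, and nothing in the algorithm restores it. We ask whether the discrepancy dies out.

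We work with twice differentiable rewards on compact boxes, affine transitions, and an Euler equation that is globally invertible for the state. Let $r$ be the growth factor of the expected number of discrete choice sequences. It equals $1$ for irreversible retirement and $K$ for a free choice among $K$ alternatives in each period.

Our first contribution is a sharp threshold for one continuous state. If $\beta r<1$, the segment-by-segment EGM of Box 1 has value and decision errors of order $h$, the mesh of the exogenous grid, at all states and horizons (Theorem 1). No concavity, shock density or bound on the number of kinks is needed. If $\beta r>1$, the same discrete structure supports an open set of models in which a shadow value error of order $h$ causes a loss of fixed size within $O(\log(1/h))$ periods (Theorem 2). For a recurrent binary choice, the threshold is therefore $\beta=1/2$.

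Second, the guarantee does not extend to higher dimensions. With two or more continuous states and any $\beta$, there is a model with concave rewards and only irreversible choices in which the iteration is unstable, even with exact roots and exact envelopes (Theorem 3). Adding candidates selected by differences of values gives an $O(h^2)$ value error for every $\beta$, $r$ and dimension (Proposition 1).

Third, the failure can occur without any imposed perturbation and can pass the usual checks. In a model of a renewable stock with log utility and trade in small lots, EGM started at the exact solution converges to the wrong policy on every sufficiently fine uniform grid (Theorem 4). The endogenous grids are monotone and the limiting Euler errors are $O(h^2)$.

For concave problems, Coleman (1990) and Rendahl (2015) study the convergence of Euler equation iteration, and Santos (2000) bounds policy errors by Euler residuals. Such residuals remain a standard measure of EGM accuracy (Dobrescu and Shanker, 2024; Lujan, 2026). Theorem 4 shows that they need not control errors once discrete choices are present. Iterations based on derivatives are known to be delicate. The envelope condition method need not be a contraction (Arellano et al., 2016), and value-gradient learning can diverge with a fixed function approximator (Fairbank and Alonso, 2012). The instability found here survives arbitrary refinement of the approximation. To our knowledge, neither a horizon-uniform error bound for an upper envelope EGM driven by iterated shadow values, nor a proof that it can fail, was previously available.

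Section 2 sets out the problem and the algorithm. Sections 3 and 4 treat one and several continuous states. Section 5 presents the application and Section 6 concludes. All proofs are in the appendix.

## 2. General setup and preliminary considerations

**2.1. Notation.** We write $x^+=\max\{x,0\}$. Subscripts $m$ and $y$ denote partial derivatives. The index $k$ counts backward iterations, and a star marks the true solution. Constants $C$ may change from line to line and may depend on the model, but never on $k$, the mesh $h$ or the perturbation size $\eta$.

**2.2. The dynamic program.** The state consists of $z$ in a finite set $Z$ and $m$ in a compact box $M\subset\mathbb R^n$. The agent chooses $d$ in a finite set $D_z$ and a post-state $y$ in a compact box $Y\subset\mathbb R^n$, and receives $u_{zd}(m,y)$. A triple $(z',R,w)$ is then drawn from a law $P_{zd}$, and the next state is $(z',Ry+w)$. The matrix $R$ is bounded, and $Ry+w\in M$ for all $y\in Y$. Finite exogenous Markov states can be included in $z$.

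Given $\beta\in(0,1)$ and terminal continuation values $W^0_{*zd}\in C^2(Y)$, the solution is

$$V_*^k(z,m)=\max_{d,\,y}\{u_{zd}(m,y)+W^k_{*zd}(y)\},\qquad W^{k+1}_{*zd}(y)=\beta\,\mathbb E_{zd}V_*^k(z',Ry+w).$$

The following global form of the invertibility condition in Dobrescu and Shanker (2024) is maintained throughout.

**Assumption 1.** *Each $u_{zd}$ belongs to $C^2(\mathbb R^n\times Y)$. There is $\kappa>0$ such that $\|u_{zd,y}(m,y)-u_{zd,y}(m',y)\|\ge\kappa\|m-m'\|$ for all $m,m',y$.*

The Euler equation $u_{zd,y}(m,y)+q=0$ then has exactly one solution $m$ for each $(y,q)$. Utility functions with a pole at zero are covered when consumption stays away from zero, after a quadratic extension outside the relevant range. Let $L$ bound the first and second derivatives of all rewards on $M\times Y$.

If an algorithm selects $(d,y)$ at $(z,m)$ in iteration $k$, its *loss* is

$$\mathcal L^k(z,m)=V_*^k(z,m)-u_{zd}(m,y)-W^k_{*zd}(y)\ge0.$$

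**2.3. The iteration.** The algorithm carries a continuation value $W_{zd}$ and a shadow value $q_{zd}$. Unless stated otherwise, it starts from $W^0=W_*^0$ and $q^0=\nabla W_*^0$. Let $n=1$, and let $y_0<\dots<y_J$ be a uniform grid of mesh $h$ that includes the endpoints of $Y$. By Assumption 1, $u_{my}$ has constant sign for each $(z,d)$. We orient $Y$ so that it is positive.

> **Box 1: One EGM iteration**
>
> (1) For each $(z,d)$ and $j$, solve $u_y(\mu_j,y_j)+q(y_j)=0$ for $\mu_j$. Let $\mu$ and $\widehat W$ be the piecewise linear interpolants of $\mu_j$ and $W(y_j)$.
>
> (2) The *candidates* at $m$ are all $s\in Y$ with $\mu(s)=m$, together with $y_0$ if $m\le\mu_0$ and $y_J$ if $m\ge\mu_J$. Let $y_d(m)$ maximize $Q_d(m,s)=u_{zd}(m,s)+\widehat W(s)$ over the candidates, and let $v_d(m)$ be the maximum.
>
> (3) Choose $d$ to maximize $v_d(m)$. Set $v(z,m)=v_d(m)$ and $\lambda(z,m)=u_{zd,m}(m,y_d(m))$.
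>
> (4) Update $W_{zd}(y)=\beta\,\mathbb E_{zd}v(z',Ry+w)$ and $q_{zd}(y)=\beta\,\mathbb E_{zd}[R^\top\lambda(z',Ry+w)]$.

The candidate set is nonempty and compact, and ties are broken measurably. Step (2) follows the segment-by-segment envelope of Druedahl (2021), and keeps segments that bend backward. The functions $v$ and $\lambda$ are evaluated directly at next-period states.

The *grid-free iteration*, defined for any $n$, uses $W$ in place of $\widehat W$. Its candidates are all $y\in Y$ at which $u_y(m,y)+q(y)$ lies in the outward normal cone of $Y$. It idealizes steps (A)–(C) of Dobrescu and Shanker (2024, Section 3.2.1), with exact roots and exact envelopes.

**2.4. How the discrepancy propagates.** Put $\gamma=q-\nabla W$. Wherever the grid-free policy is interior and differentiable, the chain rule and the Euler equation give

$$\lambda-\nabla v=(Dy_d)^\top\gamma(y_d). \tag{1}$$

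Step (4) averages this expression and multiplies it by $\beta$. The discrepancy is therefore both discounted and multiplied by the slope of the policy.

For $n=1$, invertibility implies that each interior post-state serves at most one state per discrete choice. A change of variables in (1) then suggests that each choice passes on at most one copy of $\int|\gamma|$. This leads us to the *choice matrix* and its spectral radius,

$$A_{zz'}=\sum_{d\in D_z}P_{zd}(z'),\qquad r=\text{spectral radius of }A\ \ge 1 .$$

The row sums of $A^k$ are the expected numbers of discrete choice sequences of length $k$.

## 3. One continuous state

**3.1. Convergence below the threshold.** Identity (1) does not by itself give a proof. When $q\ne W'$, the computed policy need not be monotone and the computed value can jump. We measure the discrepancy instead by comparing each tangent line with its neighbouring value, a comparison suggested by the rooftop cut. Rescale $Y$ to $[0,1]$, fix $(z,d)$, and define

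$$\alpha^+=\sum_j\big(W(y_j)+hq(y_j)-W(y_{j+1})\big)^+,\qquad \alpha^-=\sum_j\big(W(y_{j+1})-hq(y_{j+1})-W(y_j)\big)^+,$$

and $\alpha=\max\{\alpha^+,\alpha^-\}$. Upward kinks, which discrete choices create, contribute nothing to these sums.

**Lemma 1. (The envelope does not amplify the discrepancy)** *For arbitrary nodal data, the output of Step (2) has the following properties.*

(i) *$\max_{s\in Y}Q_d(m,s)-v_d(m)\le\alpha+Lh$ for every $m\in M$.*

(ii) *If $x_1<x_1'\le x_2<x_2'\le\cdots$ are finitely many points of $M$, then*

$$\sum_i\big(Q_d(x_i',y_d(x_i))-v_d(x_i')\big)^+\le\alpha^++Lh,\qquad \sum_i\big(Q_d(x_i,y_d(x_i'))-v_d(x_i)\big)^+\le\alpha^-+Lh .$$

The coefficients on $\alpha^\pm$ are exactly one, however often the endogenous grid folds. This is what makes the threshold sharp.

**Theorem 1. (Global convergence)** *Let $n=1$. Run Box 1, allowing an additional error of at most $\eta\ge0$ in every $q^k(y_j)$, including at $k=0$. Then, for every $k$,*

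$$\sup|v^k-V_*^k|+\sup\mathcal L^k\le C(h+\eta)\sum_{i=0}^k\|(\beta A)^i\|. \tag{2}$$

*If $\beta r<1$, the right side is at most $C(h+\eta)$ for all $k$. In that case, $\limsup_k\sup|v^k-V_*^\infty|\le C(h+\eta)$, where $V_*^\infty$ is the infinite-horizon value.*

For irreversible retirement, $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $r=1$, so the uniform bound holds for every $\beta<1$. The proof also yields a diagnostic that is valid on either side of the threshold.

**Corollary 1.** *In the setting of Theorem 1, let $\alpha^i$ be the largest $\alpha$ over $(z,d)$ in iteration $i$. Then $\sup|v^k-V_*^k|\le Ch+\sum_{i=0}^k\beta^{k-i}\alpha^i$.*

**3.2. Instability above the threshold.** The condition $\beta r<1$ cannot be relaxed to any value above one, for any discrete structure.

**Theorem 2. (Sharpness)** *Fix $Z$, the sets $D_z$, the probabilities $P_{zd}(z')$ and $\beta$, with $\beta r>1$. There are intervals $M,Y$, an additive shock with a smooth density, constants $\varepsilon,C>0$, and a $C^2$-open set of rewards with the following properties.*

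(i) *All these rewards satisfy Assumption 1, and some are strictly concave on $M\times Y$.*

(ii) *Take any of them, with terminal value zero, and let $Ch\le\eta\le1/2$. Run Box 1 from $W^0=0$ and $q^0\equiv\eta$, with no later perturbation. Then*

$$\sum_z\int_M\mathcal L^k(z,m)\,dm>\varepsilon\qquad\text{for some }k\le C\log(1/\eta).$$

With $\eta=Ch$, the same algorithm and the same size of error thus give a loss of order $h$ below the threshold and can give a loss of order one above it. In the construction, each discrete choice stretches its own part of the state space over all of $Y$, so that every choice passes on nearly a full copy of the discrepancy.

## 4. Multidimensional EGM

**4.1. Irreversibility is not enough.** In two dimensions, an invertible policy can stretch in one direction while contracting in another. Counting discrete choices then no longer controls (1).

**Theorem 3. (Instability in higher dimensions)** *For every $n\ge2$ and $\beta\in(0,1)$, there is a model satisfying Assumption 1 whose rewards are concave on $M\times Y$, whose only discrete decisions are when and how to stop, and for which $r=1$. There are $\varepsilon,C>0$ such that the following holds for every $\eta\in(0,\varepsilon]$. Start the grid-free iteration at the exact stationary solution, and add $\eta$ to one component of $q^0$ for the choice to continue. Then $\sum_z\int_M\mathcal L^k>\varepsilon$ for some $k\le C\log(1/\eta)$.*

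The optimal policy is a map of the type introduced by Hénon (1976). Folding would normally make the stretched discrepancies cancel, but the agent stops on the parts of the fold where their sign reverses. The mechanism resembles constructive folding in fast dynamos (Childress and Gilbert, 1995). In Theorems 2 and 3, we build rewards around a prescribed policy, as in Boldrin and Montrucchio (1986).

**4.2. A safeguard.** Take any $n$ and a uniform grid on $Y$, and let $\widehat W$ be the multilinear interpolant. Retain any compact set of candidates produced by Euler inversion. In addition, make the node $y_j$ a candidate at $m$ whenever

$$W(y_j\pm he_i)-W(y_j)\pm h\,u_{y_i}(m,y_j)\le Lh^2/2 \tag{3}$$

for all its neighbours $y_j\pm he_i$ in $Y$. The states that satisfy (3) are found by inverting the Euler equation with difference quotients of $W$ in place of $q$.

**Proposition 1.** *With these additional candidates, $\sup|v^k-V_*^k|\le Ch^2$ for all $k$, whatever the values of $\beta<1$, $r$ and $n$. The number of additional candidates, integrated over $M$, is at most $C$.*

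The proposition is elementary. Taking derivatives from values has precedents in Barillas and Fernández-Villaverde (2007) and Fella (2014), and the rate matches that of Santos and Vigo-Aguiar (1998) for concave value iteration.

## 5. Application: a renewable stock traded in lots

**5.1. Model environment.** An agent holds a stock $m$ and trades $d$ lots of size $\ell$ at a unit price of one. She consumes $c=m+\ell d-y$ and carries $y\in[0,5]$ forward at a convex holding cost:

$$u_d(m,y)=\log c-\ell d-\frac{y^2}{16},\qquad m'=Ry+w,\qquad w\sim\text{Uniform}[0,\ell].$$

Fix any $\beta\in(0,1)$ and let $R=3/(2\beta)$. Take $M=[0,5R+\ell]$ and all integers $d$ with $|\ell d|\le5R+7$. To meet Assumption 1, extend $\log$ outside $[1/2,20]$ by its second-order Taylor polynomials at the endpoints. The rewards are strictly concave.

The terminal continuation value is $W_*^0(y)=3y/2$. As the proof shows, this is the stationary continuation value up to a constant. Quasi-linearity makes the model tractable, much as in Lagos and Wright (2005).

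**5.2. Convergence to a false solution.**

**Theorem 4.** *There is $\ell_0>0$ such that the following holds for all $\ell\le\ell_0$ and all uniform grids with $h\le\ell^2$. Run Box 1 from the exact terminal data, without perturbations.*

(i) *At every state and horizon, the optimal policy has $(c,y)=(1,4)+O(\ell)$.*

(ii) *The iterates $(W^k,q^k)$ converge to a fixed point. At every state, its policy has $(c,y)=(2,2)+O(\ell)$ and Euler residual $O(h^2)$.*

(iii) *The loss exceeds $1/2$ at every state for all $k\ge C\log(1/h)$.*

For each fixed horizon, refining the grid gives the right answer, by (2). For each fixed fine grid, lengthening the horizon gives the wrong one. Every endogenous grid is strictly increasing and the choice-specific policies have slopes between zero and one, so a rooftop cut with jump threshold at least one removes no point. A stopping rule based on successive iterates is eventually met. The diagnostic of Corollary 1 does detect the failure, since $\alpha^k$ tends to $15/4+O(\ell)$.

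**Remark 1.** The failure also occurs with finitely many shock nodes. Fix $h$ and an iteration $k$ as in (iii). Up to that iteration, computed decisions depend continuously on the nodal data and the state, except at finitely many states where two discrete choices tie. A sufficiently fine equal-weight quadrature therefore changes the nodal data, and the true solution, by arbitrarily little. The conclusion of (iii) persists at that $k$.

## 6. Conclusions

Invertibility of the Euler equation and an accurate upper envelope do not ensure that EGM solves a discrete-continuous model. With one continuous state, the iteration of Box 1 is stable for all models when $\beta r<1$ and unstable for some when $\beta r>1$. With more states, irreversibility gives no such protection.

We have not decided the boundary case $\beta r=1$, where (2) allows polynomial growth. Theorem 1 does not cover other deletion rules or state-dependent constraints. Our negative results concern constructed models and do not show that any published calibration is wrong. For a given model, the diagnostic of Corollary 1 and the safeguard (3) offer protection that Euler residuals do not.

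## Appendix: Proofs

### A.1. Proof of Lemma 1

Drop the index $d$. Let $\sigma_j$ be the slope of $\widehat W$ on the cell $(y_j,y_{j+1})$, and on that cell put $\rho(s)=(q(y_j)-\sigma_j)^++Lh$. Then $\int_0^1\rho=\alpha^++Lh$.

*Step 1. If $x\in M$, $s$ is not a node, $\mu(s)\le x$ and $Q(x,s)>v(x)$, then $Q_s(x,s)\ge-\rho(s)$.*

Let $s\in(y_j,y_{j+1})$. If $\mu_j\le x$, then $u_{my}>0$ gives

$$Q_s(x,s)\ge u_y(x,y_j)-Lh+\sigma_j\ge-q(y_j)-Lh+\sigma_j\ge-\rho(s).$$

If $\mu_j>x$, there is $s_0\in(y_j,s]$ with $\mu(s_0)=x$. This point is a candidate, so $Q(x,s_0)\le v(x)<Q(x,s)$. Hence $s_0<s$ and $Q_s(x,\cdot)$ is positive somewhere in the cell. It varies by at most $Lh$ on the cell, so $Q_s(x,s)\ge-Lh$.

*Step 2. A descent bound.* Suppose $\mu(s^\circ)<x$ and $Q(x,s^\circ)>v(x)$. Let $\bar s$ be the first candidate for $x$ to the right of $s^\circ$. It exists because either $\mu$ reaches $x$ or the right endpoint is a candidate. We have $\mu\le x$ on $[s^\circ,\bar s]$. Write $f=Q(x,\cdot)$ and define the Borel set of record lows

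$$S(x,s^\circ)=\{s\in(s^\circ,\bar s]:\ f(s)>v(x),\ \ f(s)<f(s')\text{ for all }s'\in[s^\circ,s)\}.$$

Since $f(\bar s)\le v(x)$, every level in $(v(x),f(s^\circ))$ is first attained at a point of this set. Off the nodes, $-\rho\le f'\le0$ on the set, by Step 1. As $f$ is piecewise $C^1$, the measure of the image of the set is at most the integral of $|f'|$ over it. Thus

$$Q(x,s^\circ)-v(x)\le\int_{S(x,s^\circ)}\rho. \tag{4}$$

*Step 3. Disjointness.* Consider the first sum in (ii). Put $s_i=y(x_i)$ and discard the terms that vanish. For the remaining terms,

$$x_i\le\mu(s_i)<x_i'.$$

This is clear if $\mu(s_i)=x_i$. If $s_i=0$ and $x_i\le\mu_0$, a nonzero term requires $x_i'>\mu_0$. If $s_i=1$ and $x_i\ge\mu_J$, then $s_i$ is also a candidate for $x_i'$ and the term vanishes. So (4) applies, with $S_i=S(x_i',s_i)$.

Suppose $s\in S_i\cap S_l$ with $i<l$. Then $s_l<s$ and

$$\mu(s_l)\ge x_l\ge x_i'\ge\mu(s).$$

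Some $s_0\in[s_l,s]$ therefore has $\mu(s_0)=x_i'$. Since $s\in S_i$, we have $Q(x_i',s_0)\le v(x_i')<Q(x_i',s)$, and so $s_0<s$. Because $u_{my}>0$ and $x_l'>x_i'$,

$$Q(x_l',s)-Q(x_l',s_0)\ge Q(x_i',s)-Q(x_i',s_0)>0.$$

This contradicts the record property of $s\in S_l$. The sets $S_i$ are disjoint, and summing (4) proves the first inequality in (ii).

The reflection $(m,s)\mapsto(-m,1-s)$ preserves $u_{my}>0$ and exchanges $\alpha^+$ with $\alpha^-$, which gives the second inequality. For (i), any $s^\circ$ with $Q(m,s^\circ)>v(m)$ has $\mu(s^\circ)\ne m$, so (4) or its reflection applies. ∎

### A.2. Proof of Theorem 1 and Corollary 1

Fix an iteration and define

$$\delta_z(x,x')=\Big(v(z,x)+\lambda(z,x)(x'-x)-\tfrac L2(x'-x)^2-v(z,x')\Big)^+.$$

If $d$ is chosen at $x$, Taylor's theorem and $v\ge v_d$ give $\delta_z(x,x')\le(Q_d(x',y_d(x))-v_d(x'))^+$. By Lemma 1(ii), the sum of $\delta_z$ over nonoverlapping intervals, all traversed in the same direction, is at most $\sum_d(\alpha_{zd}+Lh)$.

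Put $x_j=Ry_j+w$. Before perturbation, the updated data satisfy

$$W(y_j)+hq(y_j)-W(y_{j+1})\le\beta\,\mathbb E_{zd}\big[\delta_{z'}(x_j,x_{j+1})+\tfrac L2R^2h^2\big].$$

The terms of $\alpha^-$ satisfy the same bound with the two arguments of $\delta_{z'}$ exchanged. For each draw, the points $x_j$ are monotone in $j$. The perturbation of $q$ adds at most $\eta$ to $\alpha^\pm$. Summing over $j$ and then over $d$, the vector $\bar\alpha^k_z=\sum_d\alpha^k_{zd}$ satisfies

$$\bar\alpha^{k+1}\le\beta A\bar\alpha^k+C(h+\eta)\mathbf 1,\qquad\bar\alpha^0\le C(h+\eta)\mathbf 1.$$

Consequently,

$$\alpha^k\le C(h+\eta)\sum_{i\le k}\|(\beta A)^i\|. \tag{5}$$

Let $e_k$ be the largest nodal error $|W^k-W^k_*|$, so that $e_0=0$. Each $V_*^k$ is $L$-Lipschitz in $m$, so the $W_*^k$ are uniformly Lipschitz and $\sup|\widehat W^k-W_*^k|\le e_k+Ch$. Lemma 1(i) gives

$$\sup|v^k-V_*^k|\le e_k+\alpha^k+Ch,\qquad e_{k+1}\le\beta\sup|v^k-V^k_*|.$$

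Iterating proves Corollary 1. Moreover, $\mathcal L^k\le\sup|v^k-V^k_*|+\sup|\widehat W^k-W^k_*|$. Together with (5), this proves (2). If $\beta r<1$, the series in (2) converges. Finally, $V_*^k\to V_*^\infty$ uniformly because the Bellman operator is a contraction. ∎

### A.3. Proof of Theorem 2

*The model.* Choose $\theta\in(0,1)$ with $\theta^4\beta r>1$, and define $\sigma$ by $1+2\sigma=1/\theta$. Let $Y=[0,1]$, $M=[-\sigma,1+\sigma]$ and $m'=y+w$. The shock $w$ is independent of $z'$ and has a smooth density supported in $[-\sigma,\sigma]$.

By the Perron–Frobenius theorem, there is a nonzero $a\ge0$ with $Aa=ra$. Put $a_{zd}=\sum_{z'}P_{zd}(z')a_{z'}$, so that $\sum_da_{zd}=ra_z$. Define increasing affine maps $T_{zd}$, with slopes $\tau_{zd}$, as follows.

- If $a_z>0$, partition $M$ into intervals of relative lengths $a_{zd}/(ra_z)$, one for each $d$ with $a_{zd}>0$. Let $T_{zd}$ map the corresponding interval onto $Y$. Then $\tau_{zd}=\theta ra_z/a_{zd}$.
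- If $a_{zd}=0$, let $T_{zd}$ map $M$ onto $Y$. Then $\tau_{zd}=\theta$.

Set

$$u^0_{zd}(m,y)=-\tfrac12(y-T_{zd}m)^2-\mathbf 1\{a_z>0=a_{zd}\}.$$

We consider all rewards within distance $\varepsilon$ of $u^0$ in $C^2(\mathbb R\times Y)$. Since $u^0$ is concave with $u^0_{my}\ge\theta$, part (i) holds for small $\varepsilon$. The constants below are independent of $\varepsilon$ once it is small.

*Consequences of small losses.* Suppose $\sum_z\int\mathcal L^k\le\varepsilon$ for $k=0,\dots,K$. At every state, $\max_{d,y}u^0=0$. Hence $|V_*^k|+|W_*^k|\le C\varepsilon$, and the computed decisions satisfy $\int(-u^0)\le C\varepsilon$. Two facts follow.

First, $\lambda=\tau(y-Tm)+O(\varepsilon)$, so $\|\lambda^k\|_{L^1}\le C\sqrt\varepsilon$. Convolution with the shock density gives $\|q^{k+1}\|_{C^1}\le C\sqrt\varepsilon$, while $(q^0)'=0$. The exact inverse of the Euler equation therefore has derivative $(1+O(\sqrt\varepsilon))/\tau_{zd}$ in $y$. For small $\varepsilon$, the interpolant $\mu$ is strictly increasing. The policy $y_d$ is then continuous and piecewise linear, with slope zero at a constraint and slope in $[\theta\tau_{zd},\tau_{zd}/\theta]$ elsewhere.

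Second, for $a_z>0$, let $G_z$ be the set of states at which the chosen $d$ has $a_{zd}>0$ and $0<y_d<1$. Choices with $a_{zd}=0$ occupy a set of measure $O(\varepsilon)$. Choices with $y_d\in\{0,1\}$ occupy a set of measure $O(\varepsilon^{1/3})$, because $\int(y_d-T_{zd}m)^2\le C\varepsilon$ over that set and $\tau_{zd}\ge\theta$. For small $\varepsilon$, we thus have $\mathbb P(y+w\in G_z)\ge\theta$ for all $y$.

*Growth of the discrepancy.* The function $v^k$ is Lipschitz. Put $g^k=\lambda^k-(v^k)'$ and $\gamma^k=q^k-(W^k)'$, so that $\gamma^{k+1}_{zd}(y)=\beta\,\mathbb E_{zd}\,g^k(z',y+w)$. Almost everywhere on the set where $d$ is chosen,

$$g^k=-\big(u_y(m,y_d)+\widehat W'(y_d)\big)y_d'.$$

On the cell containing an interior $y_d$, the slope $\widehat W'$ is the average of $(W^k)'$, and $-u_y(m,y_d)$ is within $C_1h$ of the average of $q^k$. Hence

$$g^k\ge(\min\gamma^k_{zd}-C_1h)\,y_d'. \tag{6}$$

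Let $C_0=\beta C_1/(1-\beta)$ and $b_k=(\theta^4\beta r)^k\eta/\max a_{zd}$. We claim that, for $k\le K+1$,

$$\gamma^k_{zd}\ge b_ka_{zd}-C_0h. \tag{7}$$

This holds at $k=0$. Assume it at some $k\le K$. If $\eta\ge Ch$ with $C$ large, then $b_ka_{zd}-(C_0+C_1)h\ge\theta b_ka_{zd}$ whenever $a_{zd}>0$. By (6), we get $g^k\ge\theta^3ra_zb_k$ on $G_z$. At all other states, either $y_d'=0$, or $a_{zd}=0$ and $y_d'\le1$, so $g^k\ge-(C_0+C_1)h$. Taking expectations gives

$$\gamma^{k+1}_{zd}\ge\beta\theta^4r\,b_ka_{zd}-\beta(C_0+C_1)h,$$

which is (7) at $k+1$.

The computed values are bounded by $\sup|u|/(1-\beta)$, and $\lambda$ is bounded by $L$. Since the shock density is smooth, $|\gamma^{K+1}|\le C$. By (7), $(\theta^4\beta r)^{K+1}\eta\le C$, so $K+1\le C\log(1/\eta)$. ∎

### A.4. Proof of Theorem 3

It suffices to treat $n=2$. Further coordinates can be given the separate rewards $-\frac12(y_i-m_i/4)^2$ and transitions $m_i'=y_i$.

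*The model.* Let $Y=[-1,1]^2$, $M=[-2,2]^2$ and $Z=\{0,1,2\}$. State $2$ is absorbing, with a single choice, reward $-\frac12\|y-m/4\|^2$ and $m'=y$. *Stopping with payoff $S$* means receiving $S(m)-\frac12\|y-m/4\|^2$ and moving to state $2$ with $m'=y$. For such choices, $W=q=0$ throughout, and the iteration returns exactly $v_d=S$ and $\lambda=\nabla S$.

In state $1$, the agent must stop with one of the four payoffs $B(\pm m_1\pm m_2)$. Hence $V_*(1,m)=B(|m_1|+|m_2|)$. For state $0$, define

$$s(m)=\tfrac12-\cos Nm_1,\qquad T(m)=\big(\tfrac14\sin Nm_1+\tfrac18m_2,\ \tfrac14m_1\big),\qquad V_*(0,m)=-B_0\|m\|^2+s(m)^+.$$

The agent may stop with payoff $-B_0\|m\|^2+s(m)$, or continue. Continuing leads to $m'=y+w$ and to state $0$ or $1$, each with probability $1/2$. In the first case, $w$ has a fixed smooth density supported in $Y$. In the second, it is uniform on $Y$. Put $W_*(y)=\beta\,\mathbb E V_*(z',y+w)$, and let the reward for continuing be

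$$-\tfrac12\|y-T(m)\|^2-B_0\|m\|^2-W_*(y).$$

Since $T(M)\subset[-\frac12,\frac12]^2$, the function $V_*$ solves the Bellman equation. The map $T$ has a Lipschitz inverse on $\mathbb R^2$, so Assumption 1 holds. The matrix $A$ is triangular with diagonal $(\frac12,0,1)$, so $r=1$.

Fix $N\ge2048/\beta$ so large that $\mathbb P(\cos N(y_1+w_1)\ge3/4)\ge1/8$ for all $y$ under the smooth density. This is possible because the probability tends uniformly to $\arccos(3/4)/\pi>1/8$. We have

$$D^2W_*=\tfrac\beta2(B-2B_0)I+\tfrac\beta2D^2\,\mathbb E\,s(y+w)^+,$$

where the last term is bounded. Choosing first $B_0$ and then $B$ large therefore makes all rewards concave on $M\times Y$.

*Consequences of small losses.* For the choice to continue, write $p^k=q^k-\nabla W_*$ and $E^k=W^k-W_*$. Initially $p^0=\eta e_1$ and $E^0=0$. States $1$ and $2$ are always solved exactly, so errors in the update come only from state $0$.

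Suppose the integrated loss is at most $\varepsilon$ for $k=0,\dots,K$. In state $0$, the loss is $s^++\frac12\|y-T(m)\|^2$ on continuing and $(-s)^+$ on stopping. The zeros of $s$ are nondegenerate, so the discrete decision is wrong on a set of measure $O(\sqrt\varepsilon)$. Hence $\|\lambda^k-\nabla V_*\|_{L^1}\le C\sqrt\varepsilon$, which gives $\|p^{k+1}\|_{C^1}\le C\sqrt\varepsilon$. Also,

$$v^k-V_*=-\mathcal L^k+E^k(y)\mathbf 1\{\text{continue}\},$$

so $\sup|E^{k+1}|\le\frac12\sup|E^k|+C\varepsilon$. Fix $\varepsilon$ so small that $\|p^k\|$, $\|Dp^k\|$ and $|E^k|$ are at most $1/10$ for $k\le K+1$.

The candidates solve $y=\operatorname{proj}_Y(T(m)+p^k(y))$. This equation has a unique solution, which is interior and satisfies $Dy=(I-Dp^k)^{-1}DT$. The computed advantage of continuing is $E^k(y)-\frac12\|p^k(y)\|^2-s(m)$. The continuation region therefore contains $\{\cos Nm_1\ge3/4\}$ and is contained in $\{\cos Nm_1\ge1/4\}$.

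*Growth of the discrepancy.* Let $\gamma^k=p^k-\nabla E^k$ and $g=\lambda^k-\nabla v^k$ in state $0$, so that $\gamma^{k+1}(y)=\frac\beta2\mathbb E\,g(y+w)$. Almost everywhere, $g=0$ where the agent stops. Where she continues, (1) gives

$$g=\big(\tfrac N4\xi_1\cos Nm_1+\tfrac14\xi_2,\ \tfrac18\xi_1\big),\qquad\xi=(I-Dp^k)^{-\top}\gamma^k(y).$$

Suppose $|\gamma_2^k|\le\gamma_1^k$ on $Y$, as is true at $k=0$. Then $\|\xi-\gamma^k\|\le\|\gamma^k\|/9\le\gamma_1^k/2$. On the continuation region, it follows that

$$g_1\ge\Big(\frac N{32}-\frac38\Big)\gamma_1^k\ge\frac N{64}\gamma_1^k,\qquad|g_2|\le\frac3{16}\gamma_1^k\le g_1.$$

Averaging preserves the inequality $|\gamma_2|\le\gamma_1$ and gives

$$\min\gamma_1^{k+1}\ge\frac\beta2\cdot\frac18\cdot\frac N{64}\min\gamma_1^k\ge2\min\gamma_1^k.$$

Thus $\min\gamma_1^{K+1}\ge2^{K+1}\eta$. But $\gamma^{K+1}$ is bounded, because $p^{K+1}$ is bounded and $E^{K+1}$ is a smooth convolution of a bounded function. Hence $K+1\le C\log(1/\eta)$. ∎

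### A.5. Proof of Proposition 1

A node that maximizes $Q_d(m,\cdot)$ over all nodes satisfies (3), by Taylor's theorem. Hence

$$\max_jQ_d(m,y_j)\le v_d(m)\le\max_{y\in Y}Q_d(m,y).$$

Each $V_*^k+\frac L2\|m\|^2$ is convex in $m$, being a maximum of convex functions. So $f=u_{zd}(m,\cdot)+W^k_{*zd}$ becomes convex after adding $C\|y\|^2$, uniformly in $k$ and $m$. Jensen's inequality gives $f\le\widehat f+Ch^2$, and hence $\max_jf(y_j)\ge\max f-Ch^2$. On the other side, $u+\widehat W_*^k\le\widehat f+Ch^2\le\max f+Ch^2$.

With $e_k$ as in A.2, we obtain $\sup|v^k-V_*^k|\le e_k+Ch^2$ and $e_{k+1}\le\beta(e_k+Ch^2)$. This proves the error bound.

It also shows that the second differences of $W^k$ at the nodes are at least $-Ch^2$. If $y_j$ has both neighbours in direction $i$, then (3) confines $u_{y_i}(m,y_j)$ to an interval of length $Ch$. The map $u_y(\cdot,y_j)$ is bounded on $M$ and has a Lipschitz inverse. A node with $\nu$ such directions therefore satisfies (3) on a set of states of measure $O(h^\nu)$. There are $O(h^{-\nu})$ such nodes, and summing over $\nu$ completes the proof. ∎

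### A.6. Proof of Theorem 4

We show that the iteration reduces exactly to a scalar map. Suppose

$$W(y)=\tfrac32y+\text{const},\qquad q\equiv\tfrac32p,\qquad p\in I=[\tfrac12-\delta,1],$$

where $\delta\le1/20$ is a small fixed number. Initially $p=1$. Write $x=m+\ell d$. The Euler equation is

$$\frac1c+\frac y8=\frac{3p}2. \tag{8}$$

Let $c_p(x)$ and $y_p(x)$ be its exact solutions, continued along the constraints $y=0$ and $y=5$. Let $\hat c_p(x)$ and $\hat y_p(x)$ be the policies of Box 1. They are unique, since $c$ increases with $y$ in (8). Define

$$H_p(x)=\log c_p-c_p+\tfrac12y_p-\tfrac1{16}y_p^2,$$

and define $\widehat H_p$ in the same way from the computed policies. Interpolation of $W$ is exact, so $v_d(m)=m+\widehat H_p(x)+\text{const}$.

*Step 1. The shape of $H_p$.* Where $0<y_p<5$, we have $y_p'=1/(1+c_p^2/8)$ and

$$H_p'=y_p'\big[\chi(c_p)-\tfrac32(p-1)\big],\qquad\chi(c)=\Big(\frac1c-1\Big)\Big(1+\frac{c^2}8\Big).$$

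Here $\chi'(c)=-c^{-2}+\frac18-\frac c4<0$. Hence there is a single interior critical point $x^*(p)$, and it is a nondegenerate maximum. At that point,

$$\chi(c)=\tfrac32(p-1),\qquad y=4+c-c^2. \tag{9}$$

For $p\in[\frac12,1]$, this gives $c\in[1,2]$, $y\in[2,4]$ and $H_p(x^*)\ge\log2-\frac54>-1$. On the constraint $y=0$, we have $H_p\le-1$. On the constraint $y=5$, we have $c>1$, so $H_p$ decreases. For small $\delta$, the point $x^*(p)$ is therefore the unique global maximizer for every $p\in I$.

Let $\Phi_0(p)$ be the value of $1/c$ in (9). This function is smooth, with positive derivative. With $\pi=\Phi_0(p)$, direct calculation gives

$$p-\pi=\frac{(1-\pi)(4\pi^2-1)}{12\pi^2},\qquad\Phi_0'(1)=\frac43,\qquad\Phi_0'\Big(\frac12\Big)=\frac35. \tag{10}$$

Its fixed points are $1$ and $1/2$, and $\Phi_0(p)<p$ between them.

*Step 2. The computed map.* Linear interpolation in $y$ commutes with differentiation in $p$ and changes first derivatives by $O(h)$. Also, $x$ increases in $y$ with slope at least one. Hence, on a fixed neighbourhood of the graph of $x^*$, the differences $\hat c-c$ and $\widehat H-H$ are $O(h)$ in Lipschitz norm, jointly in $(x,p)$. Moreover, $\widehat H-H=O(h)$ uniformly in $x$.

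For small $\ell$, every maximizer of $\widehat H_p$ on a lattice $m+\ell\mathbb Z$ therefore lies in a small neighbourhood of $x^*(p)$. The available choices $d$ reach all these points. In that neighbourhood,

$$F(x,p)=\frac{\widehat H_p(x+\ell)-\widehat H_p(x)}{\ell}$$

differs from $H_p'(x)$ by $O(\ell+h/\ell)=O(\ell)$ in Lipschitz norm. Since $H_p''$ is negative and bounded away from zero there, $F$ is strictly decreasing in $x$. It has a unique zero $a(p)$, and $a-x^*=O(\ell)$ in Lipschitz norm. The algorithm selects the lattice point in $[a(p),a(p)+\ell]$, with a tie only at the endpoints.

It follows that $v(m)-m$ is $\ell$-periodic and that $\lambda(m)$ is $\ell$-periodic almost everywhere. The shock is uniform over one period, so Step (4) preserves the assumed form of $(W,q)$, with $p$ replaced by

$$\Phi(p)=\frac1\ell\int_{a(p)}^{a(p)+\ell}\frac{dx}{\hat c_p(x)}.$$

The preceding estimates give $\Phi-\Phi_0=O(\ell)$ in Lipschitz norm on $I$.

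For $p=1$, the policies $c_1,y_1$ solve the concave choice-specific problem exactly. The same periodicity argument shows that $W_*^k(y)=\frac32y+\text{const}$ for every $k$. Evaluating (9) at $p=1$ proves (i).

*Step 3. Interpolation starts the error.* Integrating $\widehat H_p'$ between the two equal values at $a$ and $a+\ell$ gives

$$\Phi(p)-1=\frac1\ell\int_a^{a+\ell}\Big(\frac1{\hat c_p}+\frac{\hat y_p}8-\frac32\Big)\hat y_p'\,dx. \tag{11}$$

In (8), $c$ is a strictly convex function of $y$, with second derivative bounded away from zero. Its linear interpolant lies above it. At $p=1$, the bracket in (11) is therefore nonpositive, and its integral in $y$ over each full cell is at most $-h^3/C$. The range of integration covers at least $\ell/(Ch)$ full cells. Thus

$$\Phi(1)\le1-h^2/C. \tag{12}$$

*Step 4. The limit.* For small $\ell$, the map $\Phi$ is increasing. By (10), its slope is at least $5/4$ on a fixed neighbourhood of $1$ and at most $3/4$ on a fixed neighbourhood of $1/2$. Between these neighbourhoods, $p-\Phi(p)$ is bounded below by a positive constant. Together with (12), this shows that $\Phi$ has a unique fixed point $\bar p=\frac12+O(\ell)$ in $I$, and that $\Phi(p)<p$ on $(\bar p,1]$.

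The iterates from $p=1$ therefore decrease to $\bar p$. They come within any fixed distance of it after $O(\log(1/h))$ steps. The additive constant in $W^k$ also converges, since at each step it is multiplied by $\beta$ and incremented by a convergent sequence.

By (9), the limiting policy is $(c,y)=(2,2)+O(\ell)$. Its Euler residual is $1/\hat c+\hat y/8-\frac32\bar p$, which is $O(h^2)$ by (8) and the linear interpolation error. This proves (ii).

Finally, the loss at any state is $H_1(x^*(1))-H_p(x^*(p))+O(\ell)$. At $p=1/2$, the leading term equals $\frac54-\log2>\frac12$. Continuity in $p$ gives (iii). ∎
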